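# Optimal Transport Trust Regions with Noisy Advantages: Total Variation Is the Only Consistent Choice

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimal Transport Trust Region Policy Optimization (OT-TRPO) lets the user choose the cost of moving probability between actions. We ask whether this choice changes *which* policy is learned when the advantage estimates carry noise that favors no action. For finite state-action spaces, we show that exactly one cost, up to scaling, always learns the right policy. It is the binary cost, whose discrepancy is the total variation distance. With it, $O(1/\varepsilon)$ updates of radius $\varepsilon$ produce an $O(\varepsilon)$-optimal policy, however large or heavy-tailed the noise. For every other cost, there is a one-state problem with i.i.d. Gaussian errors on which the algorithm, started at the optimum, moves all but $O(\varepsilon)$ of its mass to a suboptimal action. The loss can be as large as the supremum norm of the noise. Finally, with three or more actions, unbiasedness of the estimates suffices for no cost. Adding Gaussian noise repairs the binary cost for every unbiased estimator with bounded variance.

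## 1 Introduction

Trust Region Policy Optimization (TRPO) [2] repeatedly maximizes an estimated advantage over the policies close to the current one. Terpin, Lanzetti, Yardim, Dörfler and Ramponi [1] measure closeness by an optimal transport discrepancy and solve the resulting subproblem exactly through a scalar dual. Their algorithm, OT-TRPO, accepts general transport costs, including asymmetric ones, and they propose the cost as a way to express knowledge about the task.

Their improvement bound loses $2\|A^\pi-\hat A\|_\infty/(1-\gamma)$ when the advantage $A^\pi$ is replaced by an estimate $\hat A$ [1, Section 4.3]. This term depends on neither the cost nor the radius. Yet in their ablation on the Taxi environment, strongly asymmetric costs learn worse than the binary one [1, Appendix A.4]. This raises a question:

*If the estimation errors treat all actions alike, which transport costs lead to an optimal policy as the radius shrinks?*

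One might expect that many small steps average out such errors, at least when the cost is a metric. We show that they do so reliably only when all pairs of actions are equally far apart.

**Contributions.**

1. We prove that the binary cost reaches suboptimality $O(\varepsilon)$ in $O(1/\varepsilon)$ updates under exchangeable noise. No moment condition, growing batch, momentum or line search is needed.
2. We prove that every other cost can concentrate on a suboptimal action under i.i.d. Gaussian noise. We quantify the loss and extend the failure to continuous action spaces.
3. We show that exchangeability cannot be weakened to unbiasedness, and we give a perturbed update that works for general unbiased estimates.

## 2 Related Works

Song et al. [3] prove global convergence of Wasserstein policy updates when the Lagrange multiplier follows a prescribed vanishing schedule. As in [1], estimation errors enter their improvement bound through the supremum norm. Recent convergence rates for Wasserstein policy methods [5, 6] concern entropy-regularized problems with penalized or gradient steps; see [7] for a survey.

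The closest work is by Lazić et al. [4]. They show that Kullback–Leibler (KL) constrained updates with noisy advantages have linear regret on a two-armed bandit. Their lower bound vanishes with the radius. We study the error that remains in this limit.

The binary update is a form of steepest ascent in the $\ell_1$ norm, analyzed for exact gradients by Ramesh et al. [8]. Among stochastic steepest descent methods, sign descent converges under symmetric unimodal noise [9] and can fail otherwise [10], and small batches can alter the implicit bias [11]. Our counterexamples use isotropic Gaussian noise and a linear objective. For symmetric costs, they are caused by the boundary of the simplex. To our knowledge, no earlier work classifies transport costs by their behavior under noise.

We borrow several ideas. The Moreau envelope serves as a Lyapunov function, as in Davis and Drusvyatskiy [13], and the drift estimate is due to Hajek [14]. The symmetrization in Lemma 2 is familiar from Schur convexity [15]. Chen et al. [12] add noise to remove the bias of sign and median methods, as we do in Section 5.

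## 3 Preliminaries

**Notation.** We write $x^\pm$ for positive and negative parts and $\operatorname{osc}$ for maximum minus minimum. The expectation $\mathbb E_k$ is conditional on the history before the $k$-th estimate is drawn. Constants $C$ may change between lines and never depend on the radius $\varepsilon$ or the iteration $k$.

**Markov Decision Process.** We consider an MDP with a set $\mathcal S$ of $M$ states, a set $\mathcal A$ of $N\ge2$ actions, reward $r$, discount $\gamma\in[0,1)$, and an initial distribution $\rho$ of full support. The symbols $V^\pi,Q^\pi,A^\pi$ have their usual meaning, $J(\pi)=\sum_s\rho(s)V^\pi(s)$, and stars denote optimal values. Set
$$H=\frac1{1-\gamma},\qquad D=H\operatorname{osc}r,\qquad \mu=(1-\gamma)\min_s\rho(s).$$
The normalized discounted occupancy measure satisfies $\mu\le\rho_\pi(s)\le1$. The performance difference lemma [17] states that
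$$J(\tilde\pi)-J(\pi)=H\sum_{s,a}\rho_{\tilde\pi}(s)\tilde\pi(a|s)A^\pi(s,a).\tag{1}$$

**Optimal transport.** A transport cost satisfies $c(a,a)=0$ and $0<c_{\min}\le c(a,b)\le c_{\max}$ for $a\ne b$. The discrepancy $\mathrm{OT}_c(p,p')$ is the least expected cost of a coupling of $p$ and $p'$. The *binary cost* is $\mathbb 1\{a\ne b\}$.

Given an estimate $\hat A_k$, OT-TRPO takes $\pi_{k+1}$ to be a solution of
$$\max_{\tilde\pi}\ \sum_{s,a}\rho_{\pi_k}(s)\tilde\pi(a|s)\hat A_k(s,a)\quad\text{s.t.}\quad\sum_s\rho_{\pi_k}(s)\,\mathrm{OT}_c\big(\pi_k(\cdot|s),\tilde\pi(\cdot|s)\big)\le\varepsilon.\tag{P}$$
By duality [1, Section 4.2], there is a multiplier $\lambda\ge0$ with two properties. Mass at $(s,a)$ is sent only to maximizers of $a'\mapsto\hat A_k(s,a')-\lambda c(a,a')$, and the budget $\varepsilon$ is exhausted if $\lambda>0$.

The feasible set is a polytope, so the solution is almost surely unique when $\hat A_k$ has a density. It is unchanged if we multiply $\hat A_k$ by a positive number or add a function of the state.

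## 4 Consistency of Transport Costs

In this section we define the noise model and classify the transport costs. All proofs are in the appendix.

### 4.1 Noise that favors no action

**Assumption 1 (Neutral noise).** We have $\hat A_k=A^{\pi_k}+\xi_k$. Given the past, $\xi_k$ has a density $f_k$ on $\mathbb R^{\mathcal S\times\mathcal A}$ such that:

1. $f_k$ is unchanged when two coordinates $(s,a)$ and $(s,b)$ of the same state are swapped;
2. $f_k\ge f$ for a fixed continuous function $f>0$.

Examples include i.i.d. Gaussian and i.i.d. Cauchy errors of any scale. The law may also vary across states and depend on the current policy.

**Definition 1.** A cost on $\mathcal A$ is *consistent* if, for every MDP as in Section 3, every neutral noise and every initial policy,
$$\lim_{\varepsilon\to0}\ \limsup_{n\to\infty}\ \frac1n\sum_{k<n}\mathbb E\big[J^*-J(\pi_k)\big]=0.$$

### 4.2 The binary cost

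**Theorem 1 (Convergence).** *Let $c$ be the binary cost and let Assumption 1 hold. There is a constant $C$, depending only on the MDP and on $f$, such that for every $\varepsilon>0$, every $\pi_0$ and every $k\ge C/\varepsilon$,*
$$\mathbb E\exp\Big(\frac{J^*-J(\pi_k)}{C\varepsilon}\Big)\le2.\tag{2}$$
*In particular, $\mathbb E[J^*-J(\pi_k)]\le C\varepsilon$.*

Thus $n$ updates of radius $C/n$ have error $O(1/n)$, with exponential tails even if the noise has no mean. The constant depends on $\mu$ and on the smallest positive action gap.

**Remark 1.** The order $\varepsilon$ is optimal unless all policies are optimal, for the reason found in [4]. With probability bounded below, a suboptimal action is overestimated so much that it receives the entire budget.

### 4.3 All other costs

We call a one-state problem, together with a law for the errors, a *trap* if it has a unique optimal action $b$ and another action $a$ with the following property. When the errors are drawn independently at each iteration and $\pi_0(b)=1$,
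$$\limsup_{n\to\infty}\frac1n\sum_{k<n}\mathbb E\big[1-\pi_k(a)\big]\le C\varepsilon\qquad\text{for all }\varepsilon>0.\tag{3}$$
In a trap, a smaller radius makes the algorithm more certain of the wrong action. The long-run loss tends to $H(r(b)-r(a))$.

**Theorem 2 (Inconsistency).** *Suppose that $c$ is not a multiple of the binary cost. For every $\sigma>0$, there is a trap with i.i.d. $\mathcal N(0,\sigma^2)$ errors.*

**Corollary 1 (Classification).** *A transport cost is consistent if and only if it is a multiple of the binary cost.*

For example, $|a-a'|^p$ is inconsistent on every finite set of at least three real actions, for every $p>0$. The failure is due to the noise alone. With exact advantages on one state, mixing in a fraction $\min\{1,\varepsilon/c_{\max}\}$ of the optimal action is feasible, so the gap contracts geometrically for every cost.

To cover all costs, the proof of Theorem 2 uses a very small reward gap. The next result shows that the gap can be large.

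**Theorem 3 (Size of the bias).** *Let $N\ge3$, and let the errors $\xi_1,\dots,\xi_N$ be i.i.d. with a positive continuous density. Let $\delta>0$ satisfy*
$$\mathbb P\big(\max_{i<N}\xi_i>\xi_N+\delta\big)>\tfrac12.$$
*Then there are a metric $c$ and a trap with these errors in which $r(b)-r(a)=\delta$.*

For Gaussian errors and $N\to\infty$, one can take
$$\delta=(1-o(1))\,\sigma\sqrt{2\log N}=(1-o(1))\,\mathbb E\|\hat A-A^\pi\|_\infty.$$
Hence independent centered errors can cause a permanent loss of the same order as the worst-case error term in [1], at arbitrarily small radii.

**Continuous action spaces.** The traps also exist for the exact update on continuous actions, which is the main setting of [1].

**Corollary 2.** *Let $\mathcal A$ be an infinite compact metric space, and let $c\ge0$ be continuous and vanish exactly on the diagonal. There is a trap with a continuous reward and bounded continuous errors whose values $\xi(a')$, $a'\in\mathcal A$, all have the same symmetric law.*

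## 5 A Perturbed Algorithm for General Unbiased Estimates

Monte Carlo estimates are unbiased but rarely neutral. This difference matters even for the binary cost.

**Proposition 1.** *If $N\ge3$, the binary cost has a trap with independent centered Gaussian errors of unequal variances.*

Together with Theorem 2, this shows that no cost on three or more actions tolerates all unbiased errors. However, the proof of Theorem 1 needs only approximate neutrality, which the user can enforce.

**Algorithm 1 (Perturbed OT-TRPO).** For $k=0,1,\dots$:

1. Obtain an estimate $\hat A_k$ of $A^{\pi_k}$.
2. Add independent $\mathcal N(0,\sigma^2)$ noise to each entry.
3. Solve (P) with the binary cost and the perturbed estimate.

**Theorem 4.** *Suppose that $\mathbb E_k\hat A_k=A^{\pi_k}$ and $\mathbb E_k\|\hat A_k-A^{\pi_k}\|_2^2\le\nu^2$. There is $\sigma_0$, depending only on the MDP and $\nu$, such that for every $\sigma\ge\sigma_0$ Algorithm 1 satisfies the conclusion of Theorem 1. The constant $C$ depends on the MDP and $\sigma$.*

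One rollout per update is enough. Draw $s_0\sim\rho$ and a uniform action $a_0$, then follow $\pi_k$, stopping with probability $1-\gamma$ after each step. Put $N/\rho(s_0)$ times the total reward in entry $(s_0,a_0)$ and zero elsewhere. This estimates $Q^{\pi_k}$ without bias and with bounded variance, and (P) ignores the baseline $V^{\pi_k}$.

## 6 Insights

This section explains the mechanisms informally.

An asymmetric cost fails for a direct reason. Noise moves mass in both directions between two equally good actions, and the same budget moves more mass in the cheaper direction.

For a symmetric cost, the problem arises at nearly empty actions. Let $a$ and $b$ be equally good, and let $e$ be a worse action very close to $a$. While $e$ holds mass, the budget is mostly spent between $a$ and $e$. When $e$ is empty, the budget is available for an exchange between $a$ and $b$ essentially only if $\hat A(a)>\hat A(e)$. So $a$ is compared with $b$ on the rounds in which it has already won a comparison, and on those rounds its estimate is biased upward. This is a form of the optimizer's curse [16]: an action benefits from having poor neighbors.

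The binary cost escapes because swapping two actions leaves the cost unchanged. Empty actions still disturb the update, but they disturb $a$ and $b$ equally.

## 7 Conclusion and Future Work

Under persistent noise, the transport cost affects the policy that OT-TRPO finally learns. Only the binary cost removes this effect in all problems. Since Theorems 1 and 4 hold from every initial policy, one can use a geometric cost early in training and switch to the binary cost later.

Our results concern the exact update (P) and do not cover the neural approximations in [1]. Two questions remain open. The first is to determine the largest bias for a given cost. The second is to identify classes of rewards, such as concave ones, on which geometric costs are consistent.

## References

[1] A. Terpin, N. Lanzetti, B. Yardim, F. Dörfler, G. Ramponi. Trust region policy optimization with optimal transport discrepancies: Duality and algorithm for continuous actions. *NeurIPS*, 2022.

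[2] J. Schulman, S. Levine, P. Abbeel, M. Jordan, P. Moritz. Trust region policy optimization. *ICML*, 2015.

[3] J. Song, N. He, L. Ding, C. Zhao. Provably convergent policy optimization via metric-aware trust region methods. *TMLR*, 2023.

[4] N. Lazić, B. Hao, Y. Abbasi-Yadkori, D. Schuurmans, C. Szepesvári. Optimization issues in KL-constrained approximate policy iteration. arXiv:2102.06234, 2021.

[5] Z. Zhu, S. Zhang, R. Gao, S. Li. Wasserstein proximal policy gradient. arXiv:2603.02576, 2026.

[6] Z. Zhu, R. Gao, S. Li. Global convergence of Wasserstein policy gradient for entropy-regularized reinforcement learning. arXiv:2605.26078, 2026.

[7] Y. Zhu, C. A. Hepburn, M. Thorpe, G. Montana. Optimal transport meets reinforcement learning: A survey. arXiv:2610.01413, 2026.

[8] A. V. Ramesh, A. Mishkin, M. Schmidt, Y. Zhou, J. W. Lavington, J. She. Analyzing and improving greedy 2-coordinate updates for equality-constrained optimization via steepest descent in the 1-norm. arXiv:2307.01169, 2023.

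[9] J. Bernstein, J. Zhao, K. Azizzadenesheli, A. Anandkumar. signSGD with majority vote is communication efficient and fault tolerant. *ICLR*, 2019.

[10] S. P. Karimireddy, Q. Rebjock, S. Stich, M. Jaggi. Error feedback fixes SignSGD and other gradient compression schemes. *ICML*, 2019.

[11] J. Li, X. Tang, D. Zou. The implicit bias of steepest descent with mini-batch stochastic gradient. arXiv:2602.11557, 2026.

[12] X. Chen, T. Chen, H. Sun, Z. S. Wu, M. Hong. Distributed training with heterogeneous data: Bridging median- and mean-based algorithms. *NeurIPS*, 2020.

[13] D. Davis, D. Drusvyatskiy. Stochastic model-based minimization of weakly convex functions. *SIAM Journal on Optimization*, 2019.

[14] B. Hajek. Hitting-time and occupation-time bounds implied by drift analysis with applications. *Advances in Applied Probability*, 1982.

[15] A. W. Marshall, I. Olkin, B. C. Arnold. *Inequalities: Theory of Majorization and Its Applications*. Springer, 2011.

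[16] J. E. Smith, R. L. Winkler. The optimizer's curse: Skepticism and postdecision surprise in decision analysis. *Management Science*, 2006.

[17] S. Kakade, J. Langford. Approximately optimal approximate reinforcement learning. *ICML*, 2002.

## Appendix A: Proofs

### A.1 Proof of Theorem 1

We start with a standard drift estimate.

**Lemma 1 (cf. [14]).** *Let $Z_k\ge0$ be adapted, with $Z_0$ deterministic and $|Z_{k+1}-Z_k|\le R$. Suppose that $\mathbb E_k[Z_{k+1}-Z_k]\le-\theta$ whenever $Z_k>z_0$, where $0<\theta\le R$. With $h=\theta/(2R^2)$,*
$$\mathbb Ee^{hZ_k}\le e^{h(Z_0-k\theta/2)}+\frac{2e^{h(z_0+R)}}{h\theta},\qquad\mathbb P\big(Z_j>z_0\ \forall j<k\big)\le e^{h(Z_0-k\theta/2)}.$$

*Proof.* If $Z_k>z_0$, the inequality $e^x\le1+x+x^2$ on $[-1,1]$ gives $\mathbb E_ke^{hZ_{k+1}}\le(1-h\theta/2)e^{hZ_k}$. Otherwise $e^{hZ_{k+1}}\le e^{h(z_0+R)}$. Both claims follow by iteration. ∎

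For the binary cost, put $x(s,a)=\rho_{\pi_k}(s)\pi_k(a|s)$ and $z(s,a)=\rho_{\pi_k}(s)(\tilde\pi-\pi_k)(a|s)$. With estimate $Y$, problem (P) becomes
$$\max_z\ \langle Y,z\rangle\quad\text{s.t.}\quad\sum_az(s,a)=0\ \ \forall s,\qquad z\ge-x,\qquad\|z\|_1\le2\varepsilon.\tag{4}$$
The next lemma compares two actions. It restricts the mass of only one of them, and therefore applies on the boundary of the simplex.

**Lemma 2 (Comparison).** *Let $x\ge0$ be arbitrary. Let $Y=q+\xi$, where $\operatorname{osc}q(s,\cdot)\le D$ for all $s$ and $\xi$ has a density as in Assumption 1. There is $\kappa=\kappa(f,D)>0$ such that the solution of (4) satisfies*
$$\mathbb E[z(s,a)-z(s,b)]\ge\kappa\varepsilon\Delta$$
*whenever $\Delta=q(s,a)-q(s,b)\ge0$ and $x(s,b)\ge\varepsilon$.*

*Proof.* Problem (4) is a fractional knapsack. List the pairs $(s',i)$ with positive regret $\max_jY(s',j)-Y(s',i)$ in decreasing order of regret. The solution moves their masses, in this order, to the top action of their state, until it has moved $\varepsilon$ or exhausted the list. Ties have probability zero. Let $a\neq b$ and $\phi=z(s,a)-z(s,b)$.

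Increasing $x(s,a)$ cannot increase $\phi$. If $a$ is the top action at $s$, nothing changes. Otherwise the outflow of $a$ grows by some $t\ge0$, and the other outflows shrink by at most $t$ in total. Hence $z(s,a)$ does not increase and $z(s,b)$ does not decrease, whether or not $b$ is the top action. We may therefore assume $x(s,a)\ge\varepsilon$. The mass constraints at $(s,a)$ and $(s,b)$ are then redundant, so the feasible set is symmetric in these two coordinates.

Let $u=\xi(s,a)-\xi(s,b)$. Let $\zeta$ consist of the average of these two errors and all remaining errors. This change of variables has Jacobian one. For fixed $\zeta$, regard $\phi$ as a function of $y=Y(s,a)-Y(s,b)=\Delta+u$. Up to null sets, it has three properties:

- It is odd, by the symmetry of the feasible set.
- It is nondecreasing, because the objective is $y\phi/2$ plus a term independent of $y$.
- It equals $2\varepsilon$ for $y>2D+4\|\zeta\|_\infty$, because then $a$ is the top action at $s$ and $(s,b)$ heads the list.

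The density $f_k(u,\zeta)$ is even in $u$, so
$$\mathbb E\phi=\frac12\iint\big[\phi(u+\Delta)-\phi(u-\Delta)\big]f_k(u,\zeta)\,du\,d\zeta.$$
The bracket is nonnegative, vanishes for $|u|>3D+4\|\zeta\|_\infty$, and has integral $8\varepsilon\Delta$ over $u$. Thus
$$\mathbb E\phi\ge4\varepsilon\Delta\int\min_{|u|\le3D+4\|\zeta\|_\infty}f(u,\zeta)\,d\zeta.$$
The integral is positive. Taking the minimum over $(s,a,b)$ defines $\kappa$. ∎

Lemma 2 does not make $J$ increase in expectation, since noise refills empty suboptimal actions. We use a Moreau envelope of $J$, which is almost insensitive to such small masses.

**Lemma 3 (From comparison to convergence).** *There is $\Delta_0>0$, depending only on the MDP, with the following property. Let $(\pi_k)$ be an adapted sequence of policies, write $v_k(s,a)=(\pi_{k+1}-\pi_k)(a|s)$, and suppose that $\|v_k\|_1\le K\varepsilon$. Suppose also that*
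$$\mathbb E_k[v_k(s,a)-v_k(s,b)]\ge\kappa\varepsilon(\Delta-\Delta_0)\tag{5}$$
*whenever $\Delta=A^{\pi_k}(s,a)-A^{\pi_k}(s,b)\ge0$ and $\pi_k(b|s)\ge K\varepsilon$. Then (2) holds for $k\ge C/\varepsilon$, with $C$ depending only on the MDP, $K$ and $\kappa>0$.*

*Proof.* Let $\Gamma$ be the smallest positive value of $V^*(s)-Q^*(s,a)$. If there is none, all policies are optimal. Let $\ell$ be a Euclidean Lipschitz constant for $J$ and for every map $\pi\mapsto A^\pi(s,a)$. Set
$$t_*=\frac{\mu\Gamma}{2N^2},\qquad\Delta_0=\frac{t_*}{2HMN},\qquad\theta=\frac{\kappa t_*^2}{8H}.$$
Choose $B$ so large that $t_0=K/B\le t_*$ and $(MN^2+1)Kt_0\le\theta$, and put $\eta=B\varepsilon$. We may assume $4\ell^2\eta\le t_0/H$, since for larger $\varepsilon$ the claim follows from $J^*-J\le D$.

*Step 1: the envelope.* Define
$$J_\eta(\pi)=\max_y\Big\{J(y)-\frac{\|y-\pi\|_2^2}{2\eta}\Big\},$$
where $y$ ranges over policies. Then $J\le J_\eta\le\min\{J^*,J+\ell^2\eta/2\}$. Let $y$ be a maximizer for $\pi_k$, and let $g=(y-\pi_k)/\eta$. Comparison with $y=\pi_k$ gives $\|g\|_2\le2\ell$. Using $y$ as a candidate for $\pi_{k+1}$ gives
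$$J_\eta(\pi_{k+1})-J_\eta(\pi_k)\ge\langle g,v_k\rangle-Kt_0\varepsilon.\tag{6}$$
By (1), first-order optimality of $y$ implies
$$y(j|s)>0\quad\Longrightarrow\quad g(s,i)-g(s,j)\ge H\rho_y(s)\big(A^y(s,i)-A^y(s,j)\big)\quad\forall i.\tag{7}$$
Define $t_s(a,b)=g(s,a)^+g(s,b)^-/\|g(s,\cdot)^+\|_1$, with $0/0=0$. Since $g(s,\cdot)$ sums to zero, we have $t_s(a,b)\le\min\{g(s,a)^+,g(s,b)^-\}$ and
$$\langle g,v_k\rangle=\sum_{s,a,b}t_s(a,b)\big(v_k(s,a)-v_k(s,b)\big).\tag{8}$$

*Step 2: the individual terms.* Suppose that $t=t_s(a,b)\ge t_0$. Then $\pi_k(b|s)\ge\eta t\ge K\varepsilon$ and $y(a|s)>0$. Applying (7) with $j=a$ and $i=b$ gives $A^y(s,a)-A^y(s,b)\ge2t/H$. Therefore
$$A^{\pi_k}(s,a)-A^{\pi_k}(s,b)\ge2t/H-4\ell^2\eta\ge t/H.$$
By (5), this term of (8) has conditional mean at least $\kappa\varepsilon t(t/H-\Delta_0)$. That quantity is always at least $-\kappa\varepsilon H\Delta_0^2/4\ge-\theta\varepsilon/(MN^2)$. It is at least $4\theta\varepsilon$ if $t\ge t_*$.

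Each term with $t<t_0$ is at least $-Kt_0\varepsilon$. Summing and using (6), we obtain
$$\max_{s,a,b}t_s(a,b)\ge t_*\quad\Longrightarrow\quad\mathbb E_kJ_\eta(\pi_{k+1})-J_\eta(\pi_k)\ge\theta\varepsilon.\tag{9}$$

*Step 3: some weight is large unless $y$ is optimal.* Let $\omega$ be the largest value of $Q^y(s,i)-Q^y(s,j)$ over triples with $y(j|s)>0$. Then $A^y\le\omega$, so $V^*\le V^y+H\omega$ and $Q^*\le Q^y+\gamma H\omega$. If $y$ is not optimal, it plays some action $j$ at some state $s$ with
$$\Gamma\le V^*(s)-Q^*(s,j)\le\max_iQ^y(s,i)+\gamma H\omega-Q^y(s,j)\le H\omega.$$
Apply (7) to a triple attaining $\omega$. At its state, $\|g(s,\cdot)\|_1\ge\mu\Gamma$, so the weights $t_s(a,b)$ sum to at least $\mu\Gamma/2$. One of them is at least $t_*$, and (9) applies.

*Step 4: conclusion.* Let $Z_k=(J^*-J_\eta(\pi_k))/\varepsilon$. If $y$ is optimal, then $Z_k=B\|g\|_2^2/2\le2\ell^2B$. Hence $Z_k$ has drift at most $-\theta$ above this level. Its increments are bounded by $\ell K+\ell^2B/2$, and $Z_0\le D/\varepsilon$. Lemma 1 bounds $\mathbb Ee^{hZ_k}$ by a constant for $k\ge2D/(\theta\varepsilon)$. Finally, $J^*-J(\pi_k)\le\varepsilon(Z_k+\ell^2B/2)$, so Jensen's inequality gives (2) for large enough $C$. ∎

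*Proof of Theorem 1.* We have $v_k(s,\cdot)=z(s,\cdot)/\rho_{\pi_k}(s)$ with $\mu\le\rho_{\pi_k}(s)\le1$. Lemma 2 with $q=A^{\pi_k}$ thus verifies the hypotheses of Lemma 3 with $K=2/\mu$. ∎

### A.2 Proof of Theorem 4

Let $K=2/\mu$, and fix $\pi_k$ and a triple $(s,a,b)$ as in (5). Let $F(q)$ be the mean of $v_k(s,a)-v_k(s,b)$ when the estimate is $q$ plus a standard Gaussian vector. It is the Gaussian convolution of a function bounded by $K\varepsilon$, so $\|\nabla^2F\|_{\mathrm{op}}\le2K\varepsilon$.

By scale invariance of (P), the left side of (5) equals $\mathbb E_kF(\hat A_k/\sigma)$. Taylor's formula and unbiasedness give
$$\mathbb E_kF(\hat A_k/\sigma)\ge F(A^{\pi_k}/\sigma)-K\varepsilon\nu^2/\sigma^2.$$
For $\sigma\ge D$, Lemma 2 with oscillation bound $1$ gives $F(A^{\pi_k}/\sigma)\ge\kappa_1\varepsilon\Delta/\sigma$, where $\kappa_1$ depends only on $M$ and $N$. Hence (5) holds with $\kappa=\kappa_1/\sigma$ whenever
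$$\sigma\ge\sigma_0=\max\{1,\ D,\ K\nu^2/(\kappa_1\Delta_0)\}.$$
Lemma 3 completes the proof. ∎

### A.3 Proof of Theorem 2 and Proposition 1

From now on there is one state, and we take the estimate to be $Y=r+\xi$. We measure mass in units of $\varepsilon$ by setting $X_k=\pi_k/\varepsilon$. The budget is then $1$, and each update moves at most $K=1/c_{\min}$ units.

The *ratio* of a move $i\to j$ is $(Y_j-Y_i)/c(i,j)$. Consider the move of largest ratio among those with $X(i)>0$. If its ratio is positive and $X(i)\ge1/c(i,j)$, the update spends its whole budget on this move.

Call a policy *clean* if it is supported on $\{a,b\}$. A *cycle* runs from a clean policy to the next clean policy. Let $\tau\ge1$ be its length and $G$ the increase of $X(a)$ over it, so that $|G|\le K\tau$.

**Lemma 4 (Trapping).** *Suppose that $p_0=\mathbb P(Y_a>Y_b>\max_{i\ne a,b}Y_i)>0$. Suppose there are $C_1,K_1,\theta>0$, independent of $\varepsilon$, such that $\mathbb E\tau^2\le C_1$ from every clean policy, and $\mathbb EG\ge\theta$ from every clean policy with $X(a),X(b)\ge K_1$. Then (3) holds.*

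*Proof.* We may assume that the total mass $T=1/\varepsilon$ is large. Let $Z_j$ be the value of $X(a)$ at the start of cycle $j$, and put $U_j=T-\max\{Z_j,K_1\}$. The increments of $U_j$ have bounded conditional second moments. There are three cases:

- If $Z_j<K_1$, then $U_{j+1}\le U_j$.
- If $K_1\le Z_j\le T-K_1$, then $U_j$ has drift at most $-\theta$.
- If $Z_j>T-K_1$, then $U_j<K_1$.

With $V_j=U_j\mathbb 1\{Z_j\ge K_1\}$, all three cases give
$$\mathbb E[U_{j+1}^2-U_j^2\mid Z_j]\le C-2\theta V_j.$$
Summing shows that $\limsup_n\frac1n\sum_{j<n}\mathbb EV_j\le C/(2\theta)$.

Let $m=\lceil K_1c(b,a)\rceil$. If $Z_j<K_1$, then with probability at least $p_0^m$ each of the next $m$ updates moves $1/c(b,a)$ units from $b$ to $a$. In that case $V_{j+m}\ge T/2$. Therefore
$$\mathbb E[T-Z_j]\le\mathbb EV_j+T\,\mathbb P(Z_j<K_1)\le\mathbb EV_j+2p_0^{-m}\,\mathbb EV_{j+m}.$$
The sum of $T-X_k(a)$ over cycle $j$ is at most $\tau_j(T-Z_j+K\tau_j)$, whose conditional mean is at most $C(T-Z_j+1)$. The first $n$ cycles cover the first $n$ iterations. Multiplying by $\varepsilon$ gives (3). ∎

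*Proof of Theorem 2.* By scaling, assume $\sigma=1$.

*Step 1: the instance.* If $c$ is asymmetric, choose $a,b$ with $c(b,a)<c(a,b)$. If $c$ is symmetric, some triangle of actions is not equilateral. After rescaling $c$ and $\varepsilon$, label its vertices $a,b,e$ so that
$$\alpha=c(a,e)\le c(a,b)=1\le\beta=c(b,e),\qquad\alpha<\beta.$$
We use three tiers of rewards. The top tier $\{a,b\}$ has reward $0$. The middle tier $\{e\}$, absent in the asymmetric case, has reward $-L$. All other actions form the bottom tier and have reward $-L^2$. The tie between $a$ and $b$ is broken in Step 5. All asymptotics are for $L\to\infty$, uniformly in $\varepsilon$.

*Step 2: cycles are short.* Call an update *calm* if $\|Y-r\|_\infty\le\sqrt L$. This has probability $1-o(1)$. For large $L$, a calm update moves no mass to a lower tier.

Suppose that the lowest occupied tier has reward $-L'$, with $L'\in\{L,L^2\}$, and is still occupied after a calm update. The remaining mass was not sent to $a$, so the multiplier satisfies $\lambda c_{\max}\ge L'-2\sqrt L$. Every move in use gains at least $\lambda c_{\min}$ per unit, whereas moves other than those out of this tier gain $o(L')$. We conclude that

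$(\ast)$ *a calm update from a policy that is not clean either empties the lowest occupied tier or spends its whole budget on leaving it.*

Consider the integer
$$W=\lceil c_{\max}X(\text{bottom})\rceil+\lceil c_{\max}X(\text{bottom}\cup\text{middle})\rceil.$$
It vanishes exactly at clean policies. By $(\ast)$, a calm update lowers a positive $W$ by at least $1$. Any update changes $W$ by at most $2\lceil Kc_{\max}\rceil$. For large $L$, its drift is thus at most $-1/2$ while it is positive. Lemma 1 bounds $\mathbb E\tau^2$ uniformly in $L$ and $\varepsilon$, even conditionally on the first two estimates of the cycle.

Consequently, there is a constant $C_0$, independent of $L$, with
$$\mathbb EG\ge\mathbb E\Psi,\qquad\Psi=G\,\mathbb 1\{\tau\le2\}-C_0\mathbb 1\{\tau>2\}.\tag{10}$$
Here $\Psi$ is a uniformly bounded function of the first two estimates. This step applies to any law of $Y$ under which updates are calm with probability $1-o(1)$. In the remaining steps, the cycle starts with $X(a),X(b)\ge3K$.

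*Step 3: asymmetric costs.* A calm first update ends the cycle, with $G=1/c(b,a)$ or $G=-1/c(a,b)$. These outcomes are equally likely. Hence
$$\mathbb E\Psi=\frac1{2c(b,a)}-\frac1{2c(a,b)}+o(1),$$
which has a positive limit.

*Step 4: symmetric costs.* For the first estimate, put $u=Y_b-Y_a$ and $w=Y_e-(Y_a+Y_b)/2$. These are independent, with $u\sim\mathcal N(0,2)$ and $w\sim\mathcal N(-L,3/2)$. Outside an event of probability $O(e^{-L^3})$, no move to the bottom tier has positive ratio. The exchange between $a$ and $b$, the move $a\to e$ and the move $b\to e$ have ratios
$$|u|,\qquad(w+u/2)/\alpha,\qquad(w-u/2)/\beta.$$
Thus mass enters $e$ on the events $E_\pm=\{\pm u>0,\ w>m_\pm|u|\}$, where
$$m_+=\alpha-\tfrac12,\qquad m_-=\min\{\alpha+\tfrac12,\ \beta-\tfrac12\}>\max\{m_+,0\}.$$
Let $p_\pm=\mathbb P(E_\pm)$, and let $\Phi$ be the standard normal distribution function. Since $\mathbb E(w^+)^3=o(\mathbb Ew^+)$, for each fixed $m>0$ we have
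$$\mathbb P(u>0,\ w>mu)=\mathbb E\Big[\Phi\Big(\frac{w^+}{m\sqrt2}\Big)-\frac12\Big]\sim\frac{\mathbb Ew^+}{2\sqrt\pi\,m}.\tag{11}$$
The left side is nonincreasing in $m\in\mathbb R$. Comparing $m_-$ with a slope strictly between $\max\{m_+,0\}$ and $m_-$ gives $\limsup p_-/p_+<1$. Also, $p_+\ge e^{-L^2}$ for large $L$.

If mass does not enter $e$ or the bottom tier, the cycle ends with $G=-\operatorname{sign}u$. Since $\mathbb E\operatorname{sign}u=0$,
$$\mathbb E\Psi=p_+-p_-+\mathbb E[\Psi\,\mathbb 1_{E_+\cup E_-}]+o(p_+).\tag{12}$$
Suppose now that mass has entered $e$ and that the second update is calm.

- If the mass came from $a$, then $X(e)=1/\alpha$. The move $e\to a$ has the largest ratio and uses exactly the whole budget. The cycle ends with $G=0$.
- If the mass came from $b$, then $X(e)=1/\beta$. Leaving $e$ costs at most $\beta$ per unit, so $(\ast)$ shows that the cycle ends. Emptying $e$ leaves a budget of at most $1-\alpha/\beta$. If the second estimate prefers $b$ to $a$, then $G\ge-(1-\alpha/\beta)$. If it prefers $a$, all of $X(e)$ goes to $a$, and the remaining budget moves mass from $b$ to $a$. Then $G=1/\beta+(1-\alpha/\beta)$. The two preferences are equally likely, so $G$ has nonnegative conditional mean.

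Second updates that are not calm contribute $o(p_+)$. Hence $\mathbb E\Psi\ge p_+-p_--o(p_+)$, which is at least a fixed positive multiple of $p_+$.

*Step 5: breaking the tie.* In both cases, $\mathbb E\Psi$ is at least a fixed positive multiple of $e^{-L^2}$. This remains true if the law of $Y$ changes by $O(e^{-L^3})$ in total variation, and Step 2 remains valid as well. Raising $r(b)$ to $e^{-L^3}$ is such a change, and it makes $b$ the unique optimal action. Fix a large $L$ and apply (10) and Lemma 4. ∎

*Proof of Proposition 1.* Use the same tiers with $\alpha=\beta=1$. Give $\xi_a$ variance $3$ and all other errors variance $1$. Steps 2 and 5 are unchanged.

Mass now enters $e$ when $w>|u|/2$. The variable $w'=w-u/4$ is independent of $u$, and in terms of $w'$ the slopes are $m_+=1/4$ and $m_-=3/4$. The calculation in (11) gives $p_-/p_+\to1/3$ and $p_+\ge e^{-L^2}$.

The unit entering $e$ comes from $a$ on $E_+$ and from $b$ on $E_-$. A calm second update sends it to $a$ or $b$ with equal probability. So $G$ has conditional mean $-1/2$ on $E_+$ and $1/2$ on $E_-$. By (12), $\mathbb E\Psi=(p_+-p_-)/2+o(p_+)$, and we conclude as before. ∎

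### A.4 Proof of Theorem 3

Let $\mathcal C=\mathcal A\setminus\{b\}$. Give distinct actions in $\mathcal C$ distance $\alpha\le1/2$, and put $b$ at distance $1$ from all of them. Set $r(b)=\delta$, $r(a)=0$, and $r(e)=-L$ for $e\in\mathcal C\setminus\{a\}$. Let $i^*$ maximize $Y$ over $\mathcal C$, and define
$$P_+=\mathbb P(i^*=a,\ Y_a>Y_b),\qquad P_-=\mathbb P(i^*=a,\ Y_a<Y_b).$$
At $L=0$, symmetry and the hypothesis on $\delta$ give $P_+>P_-$. Fix $L>0$ small enough that this still holds. Asymptotics are now for $\alpha\to0$, uniformly in $\varepsilon$ and the policy.

*Step 1: the update.* Call an update *regular* if $|Y_i-Y_j|>2\alpha\operatorname{osc}Y$ for all distinct $i,j\in\mathcal C$. This has probability $1-o(1)$. In a regular update, every move to $i^*$ from within $\mathcal C$ has ratio above $2\operatorname{osc}Y$.

The only other useful moves are exchanges between $i^*$ and $b$, and redirections to $b$ of mass sent to $i^*$, at extra cost $1-\alpha$. These gain at most $2\operatorname{osc}Y$ per unit of budget. A regular update therefore first performs the binary update on $\mathcal C$ with radius $1/\alpha$. This leaves the budget
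$$\omega_{i^*}=\big(1-\alpha X(\mathcal C\setminus\{i^*\})\big)^+.$$
If $Y_b>Y_{i^*}$, it then moves at most $\omega_{i^*}/(1-\alpha)$ units into $b$. Otherwise it moves exactly $\min\{\omega_{i^*},X(b)\}$ units out of $b$.

*Step 2: cycles are short.* Put $x=\alpha X$ and $W^2=\sum_ex_e^2+(\sum_ex_e)^2$, with sums over $\mathcal C\setminus\{a\}$. The increment $z$ of $x$ satisfies $\|z\|_1\le2$. So $W$ has bounded increments, and $W^2$ changes by
$$2\sum_ex_e\Big(z_e+\sum_{e'}z_{e'}\Big)+O(1).$$
For the binary update on $\mathcal C$ alone, the parenthesis equals $z_e-z_a$. By Lemma 2 with radius $1$, its mean is at most $-\kappa L$ whenever $x_e\ge1$. By Step 1, the true increment differs from the binary one by $o(1)$ in mean.

Since $\sum_ex_e\ge W/\sqrt2$, the drift of $W^2$ is at most $-\kappa LW+O(1)$ for small $\alpha$. By concavity of the square root, $W$ has drift at most $-\kappa L/4$ above some level $W_0$.

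When $W\le W_0$, a run of $\lceil W_0\rceil$ regular updates with $i^*=a$ produces a clean policy. Such a run has probability bounded below. After a failed attempt, Lemma 1 gives an exponential tail for the return time to $\{W\le W_0\}$. The number of attempts has a geometric tail, so $\mathbb E\tau^2\le C_1$ uniformly in $\alpha$, $\varepsilon$ and the clean starting policy.

*Step 3: the drift.* Start from a clean policy with $X(a),X(b)\ge2/\alpha^2$. For the first $\lfloor1/\alpha\rfloor$ updates, we have $X(a)\ge1/\alpha$ and $X(b)\ge1$. In particular, $\omega_{i^*}=0$ unless $i^*=a$. The conditional mean increment of $X(b)$ is therefore at most
$$\omega_a\Big(\frac{P_-}{1-\alpha}-P_+\Big)+o(1).$$
This is at most $o(1)$ throughout. At the first update $\omega_a=1$, and it equals $P_--P_++o(1)$. Every update changes $X(b)$ by at most $1$, and $G$ is the decrease of $X(b)$ over the cycle. Hence
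$$\mathbb EG\ge P_+-P_--o(1)\,\mathbb E\tau-\mathbb E[\tau\mathbb 1\{\tau>1/\alpha\}]=P_+-P_--o(1).$$
Fix a small $\alpha$ and apply Lemma 4. ∎

### A.5 Proof of Corollary 2

The space $\mathcal A$ has an accumulation point, so $c$ is not constant off the diagonal. Thus there is a three-point set $F$ on which $c$ is not a multiple of the binary cost. Take the trap of Theorem 2 on $F$, with reward $r_0$, and condition its standard Gaussian error vector $g\in\mathbb R^F$ on $\|g\|_2\le L^2$. By Step 5 of that proof, it remains a trap. Its estimates are now bounded, so its multipliers are bounded by some $\bar\lambda$.

Let $d$ be the metric of $\mathcal A$, and let $\psi(z)$ be the unit vector proportional to $\big(\prod_{y'\in F\setminus\{y\}}d(z,y')\big)_{y\in F}$. The errors $\xi(z)=\langle\psi(z),g\rangle$ are continuous and bounded, and they agree with $g$ on $F$. By rotation invariance, they all have the same symmetric law. Define
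$$r(z)=\max_{y\in F}\Big\{r_0(y)-L^2\|\psi(z)-\psi(y)\|_2-\bar\lambda\max_{i\in F}|c(i,z)-c(i,y)|-\Lambda\,d(z,y)\Big\}.$$
For large $\Lambda$, this continuous function agrees with $r_0$ on $F$, and $b$ is its unique maximizer.

For $z\notin F$, the maximizing $y$ satisfies $Y_z-\lambda c(i,z)<Y_y-\lambda c(i,y)$ for all $i\in F$ and $0\le\lambda\le\bar\lambda$. The multiplier of the three-action problem therefore also certifies optimality on $\mathcal A$. By complementary slackness, no optimal update moves mass out of $F$. The iterates coincide with those of the three-action trap. ∎
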